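# Global MAP Inference in Wide Random ReLU Networks: Exact Error and an Efficient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum a posteriori (MAP) estimation with a deep generative prior is a non-convex problem. State evolution describes the iterates of message passing, but not the global minimizer. We determine the error of the global minimizer, and approach its objective value efficiently, for compressed sensing with a bias-free ReLU network. The weights, measurements and noise are Gaussian, and the latent vector is uniform on a sphere. There are δ measurements per latent dimension, and the expansion factors of the layers diverge, arbitrarily slowly. Three regimes are covered:

- any depth at low noise, for every δ above the noiseless recovery threshold of minimum mean squared error (MMSE) message passing;
- any depth and any noise level, for sufficiently large δ;
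- one ReLU layer at any noise level, for δ ≥ 8.

In each regime the limiting error is given by one scalar equation and is strictly below the replica-symmetric prediction. For every ε > 0, a dimension-independent number of forward and reverse passes gets within ε of both the global minimum and this error. The matching lower bound comes from an interpolation inequality for random nonlinear least squares.

## I. Introduction

We study the recovery of a latent vector $z^0\in\mathbb R^k$ from $m$ noisy measurements of an $L$-layer ReLU network,

$$y=AG(z^0)+\sigma w,\qquad G(z)=\big(W_L\cdots(W_2(W_1z)_+)_+\cdots\big)_+ .\tag{1}$$

The matrices $W_\ell$ and $A$ are known, $z^0$ is uniform on the unit sphere, $w$ is Gaussian and $\sigma>0$. The MAP estimate is therefore

$$\hat z_{\rm map}\in\arg\min_{\|z\|=1}J(z),\qquad J(z)=\|y-AG(z)\|^2 .\tag{2}$$

Least-squares fitting of this kind is the usual way to exploit a generative prior [3], although it is NP-hard in the worst case [4]. For expansive random networks, gradient methods reach a neighborhood of $z^0$ when the noise is small [5]–[9]. Those results give the order of the error. They do not identify its value or the minimum of the noisy objective.

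Pandit, Sahraee, Fletcher and Rangan [1], [2] sought a tractable MAP method with an exact error formula. For multi-layer vector approximate message passing (ML-VAMP), they showed that fixed points are critical points and that the iterates follow a state evolution (SE). Neither statement concerns the global minimizer. Their SE also requires Lipschitz estimation functions, whereas the MAP function of a ReLU layer projects onto a non-convex graph and is discontinuous.

Later exact analyses treat MMSE inference [10], or single-layer non-convex estimators under a stability condition that gives replica symmetry [11], [12]; see also [13]. Algorithmic thresholds beyond replica symmetry are studied for multi-index models in [14], where the Parisi formula for the minimum is a conjecture.

This paper treats the global problem (2) for wide Gaussian networks, with $m/k\to\delta$ finite. In the three regimes of Theorem 4, we find the limits of $\min J$ and of the MAP error, and we show that message passing attains both to any accuracy. At low noise, at any depth, this needs no more measurements than MMSE message passing does. Within our class of algorithms that threshold is sharp (Theorem 5). The model is narrower than that of [1]: it has no biases or hidden-layer noise, and its expansion factors are large.

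Several ingredients come from spin glass theory.

- Fyodorov [15] computed least-squares reconstruction from Gaussian polynomial maps by the non-rigorous replica method. The form of our answer should be credited to that calculation.
- Optimization by orthogonal increments is due to Subag [17], Montanari, and El Alaoui, Montanari and Sellke [18]. The preliminary fixed-point phase follows Sellke [19]. Montanari and Subag [16] give related algorithms for random equations without a planted signal.
- For a single Gaussian Hamiltonian, the corresponding ground-state formula and concavity criterion are in [20].
- Our lower bound adapts Guerra's interpolation [21], with overlap synchronization [24] used as in [22]. The objective here is a sum of squares of Gaussian fields, and the new step is the convexity in Lemma 3.

## II. Message Passing for MAP Inference

A wide ReLU layer transforms inner products of unit vectors by the arc-cosine kernel [27],

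$$\kappa(q)=\tfrac1\pi\Big(\sqrt{1-q^2}+q(\pi-\arccos q)\Big).$$

Let $\xi$ be the $L$-fold composition of $\kappa$. It is strictly increasing on $[-1,1]$. It has an expansion $\xi(q)=\sum_{p\ge0}\xi_pq^p$ with $\xi_p\ge0$ and $\xi_1,\xi_2>0$. Also $\xi(1)=\xi'(1)=1$ and $\xi''(1-)=\infty$.

Let $D(z)$ be the product of the matrices $W_\ell$ with the rows that are inactive at $z$ set to zero. Thus $G(z)=D(z)z$, and multiplying by $D(z)^{\mathsf T}$ costs one backpropagation.

**Algorithm 1.** A *schedule* consists of a length $T$, coefficients $b_{ts},c_{ts}$ and a covariance matrix $\Omega$. Draw centered Gaussian vectors $\omega_t\in\mathbb R^k$ with $\mathbb E\,\omega_s\omega_t^{\mathsf T}=\Omega_{st}I/k$, and set $a_0=y$. For $t=1,\dots,T$, compute

$$\begin{aligned}
z_t&=\omega_t+\sum_{s=1}^{t-1}c_{ts}h_s, &\qquad a_t&=AG(z_t)-\frac1\delta\sum_{s=1}^{t-1}c_{ts}\,\xi'(Q_{ts})\,p_s,\\
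p_t&=\sum_{s=0}^{t}b_{ts}a_s, & h_t&=D(z_t)^{\mathsf T}A^{\mathsf T}p_t-\sum_{s=1}^{t}o_{ts}z_s .
\end{aligned}$$

Return $\hat z=z_T/\|z_T\|$.

The constants are computed offline. With $Q_{00}=1$ and $Q_{t0}=Q_{0t}=\mu_t$, the SE is

$$\begin{aligned}
\mu_t&=\sum_s c_{ts}b_{s0}\,\xi'(\mu_s),\\
Q_{tt'}&=\mu_t\mu_{t'}+\Omega_{tt'}+\frac1\delta\sum_{s,s'}c_{ts}c_{t's'}P_{ss'}\,\xi'(Q_{ss'}),\\
P_{tt'}&=\sigma^2b_{t0}b_{t'0}+\sum_{s,s'}b_{ts}b_{t's'}\,\xi(Q_{ss'}),
\end{aligned}\tag{3}$$

where the indices range as in the algorithm. For $1\le s<t$, the correction terms are

$$\begin{aligned}
o_{ts}&=b_{ts}\xi'(Q_{ts})+\delta^{-1}c_{ts}P_{ts}\xi''(Q_{ts}),\\
o_{tt}&=\sum_{s=0}^tb_{ts}\xi(Q_{ts})-b_{t0}\mu_t\xi'(\mu_t)-\sum_{s=1}^{t-1}o_{ts}Q_{ts}.
\end{aligned}\tag{4}$$

A schedule is *admissible* if $\Omega\succ0$, and $b_{tt}\ne0$ and $Q_{tt}=1$ for all $t$.

By averaging over noisy copies of each step, an admissible schedule can imitate one whose iterates lie inside the unit ball. Our MAP schedule, given in Appendix E, uses this freedom in three phases. It first runs MMSE message passing, in which each iterate is scaled to minimize its squared error. It then converges to a marginally stable fixed point inside the ball. Finally, it moves out to the sphere by small orthogonal increments.

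## III. Fixed Points and Connections to MMSE Inference

Put

$$C_\mu(q)=\sigma^2+1-2\xi(\mu)+\xi(q),\qquad K_\mu(q)=C_\mu(q)\,\xi'(q).$$

For $0<\mu<1$ and $\mu^2<q\le1$, define

$$\Delta(\mu,q)=\frac{\mu^2K_\mu(q)}{\xi'(\mu)^2\,(q-\mu^2)} .\tag{5}$$

Consider the iteration $p_t=y-a_t$, $z_{t+1}\propto h_t$, held at squared norm $q$. By (3), its overlap with $z^0$ is stationary at $\mu$ exactly when $\Delta(\mu,q)=\delta$.

The choice $q=1$ gives the replica-symmetric equation, which plays the role here that the SE of MAP ML-VAMP plays in [1]. The choice $q=\mu$ gives MMSE message passing. The global minimizer will correspond to a third choice:

$$\Delta_{\rm mmse}(\rho)=\Delta(\rho,\rho)=\frac{\rho\,(\sigma^2+1-\xi(\rho))}{(1-\rho)\,\xi'(\rho)},\qquad
\Delta_{\rm map}(\mu)=\min_{\mu^2<q\le1}\Delta(\mu,q).\tag{6}$$

**Theorem 1.** *The minimum in (6) is attained at a unique point $q(\mu)<1$. The functions $\Delta_{\rm map}$ and $\Delta_{\rm mmse}$ have the same critical points in $(0,1)$, and they agree at those points. Suppose that*

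$$\delta\ \text{ exceeds every critical value of }\ \Delta_{\rm mmse}.\tag{U}$$

*Then the equations $\Delta_{\rm map}(\mu_*)=\delta$ and $\Delta_{\rm mmse}(\rho_*)=\delta$ have unique solutions, and*

$$\mu_*^2/q(\mu_*)<\rho_*<\mu_* .$$

*Moreover, every solution of $\Delta(\mu,1)=\delta$ is smaller than $\mu_*$.*

*Proof.* See Appendix A.

To describe the objective value, assume $\delta>1$. Fix $\mu$, write $q_0=q(\mu)$, and define $s=s(\mu)>0$ by

$$\delta s^2=\frac{q_0-\mu^2}{K_\mu(q_0)}=\frac1{K_\mu'(q_0)},\qquad\text{so that}\qquad
\Big(\frac{\delta s\,\xi'(\mu)}{\mu}\Big)^2=\frac{\delta}{\Delta_{\rm map}(\mu)} .\tag{7}$$

Starting from $U(q_0)=1-s\xi'(q_0)$ and $V(q_0)=C_\mu(q_0)$, solve on $[q_0,1)$ the system

$$U'=-\xi''\chi,\qquad V'=\frac{\xi'}{(U+\xi'\chi)^2},\qquad
\delta\chi^2\Big[V\xi''+\frac{\xi'^2}{(U+\xi'\chi)^2}\Big]=1 .\tag{8}$$

The last equation determines $\chi>0$. Lemma 4 shows that the solution exists, and we set

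$$\mathcal E(\mu)=V(1)/U(1)^2 .$$

## IV. Analysis in the Large System Limit

Let $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ have independent $\mathcal N(0,2/n_\ell)$ entries, with $n_0=k$. Let $A$ and $w$ have independent $\mathcal N(0,1/m)$ entries. These objects and $z^0$ are mutually independent. In the large system limit, $L$ and $\sigma$ are fixed and

$$k\to\infty,\qquad m/k\to\delta\in(0,\infty),\qquad n_\ell/n_{\ell-1}\to\infty\quad(1\le \ell\le L).$$

All limits below are in probability. The ratios may diverge arbitrarily slowly. Hence each limit also holds up to any prescribed error when the expansion factors are sufficiently large constants.

**Theorem 2.** *For an admissible schedule, put $\gamma_t=h_t-b_{t0}\xi'(\mu_t)z^0$. In the limit,*

$$\begin{gathered}
\langle a_s,a_t\rangle=\xi(Q_{st})+\sigma^2\mathbf 1_{s=t=0},\qquad
\langle\gamma_s,\gamma_t\rangle=\delta^{-1}P_{st}\,\xi'(Q_{st}),\\
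\langle\gamma_t,z^0\rangle=\langle\gamma_t,\omega_s\rangle=0 .
\end{gathered}\tag{9}$$

*Consequently $\langle\hat z,z^0\rangle\to\mu_T$, and $J(\hat z)$ tends to the squared norm, computed from (9), of*

$$y-a_T-\frac1\delta\sum_{s<T}c_{Ts}\,\xi'(Q_{Ts})\,p_s .\tag{10}$$

*The same holds for "oracle" schedules, in which a fixed multiple of $z^0$ is added to $z_t$ and the same number is added to $\mu_t$.*

*Proof.* See Appendix C. Oracle schedules are used only inside proofs.

The next result applies to every point of the sphere. A *test function* is a continuous, concave, nonincreasing function $\chi$ on $[0,1]$ that is positive on $[0,1)$ and has $\int_0^11/\chi<\infty$. Define

$$\hat\chi(q)=1+\xi'(q)\chi(q)+\int_q^1\xi''\chi,\qquad
\mathcal P_\mu(\chi)=\frac{C_\mu(\mu^2)}{\hat\chi(\mu^2)}+\int_{\mu^2}^1\Big(\frac{\xi'}{\hat\chi}-\frac1{\delta\chi}\Big).\tag{11}$$

Let $\underline{\mathcal E}(\mu)$ be the supremum of $\mathcal P_\mu(\chi)$ over test functions. It is lower semicontinuous on $[-1,1]$.

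**Theorem 3.** *For all $L,\delta,\sigma$, every closed set $\mathcal I\subset[-1,1]$ and every $\varepsilon>0$, with probability tending to one,*

$$J(z)\ge\inf_{\mathcal I}\underline{\mathcal E}-\varepsilon\qquad\text{for all unit vectors }z\text{ with }\langle z,z^0\rangle\in\mathcal I .$$

*Proof.* See Appendix D.

The main result identifies regimes where the algorithm meets this bound. The noiseless recovery threshold of MMSE message passing is

$$\delta_L=\sup_{0<\rho<1}\frac{\rho\,(1-\xi(\rho))}{(1-\rho)\,\xi'(\rho)}\in[1,\infty).$$

**Theorem 4.** *There are constants $\sigma_0(L,\delta)>0$ and $C_L<\infty$ with the following property. Assume one of:*

- *(a) $L$ is arbitrary, $\delta>\delta_L$ and $\sigma\le\sigma_0(L,\delta)$;*
- *(b) $L$ and $\sigma$ are arbitrary and $\delta\ge C_L(1+\sigma^2)$;*
- *(c) $L=1$, $\sigma$ is arbitrary and $\delta\ge8$.*

*Then (U) holds, and in the large system limit:*

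1. *$\min J\to\mathcal E(\mu_*)$.*
2. *Any random unit vectors $z$ with $J(z)-\min J\to0$, in particular $\hat z_{\rm map}$, satisfy*
$$\|z-z^0\|^2\to2(1-\mu_*),\qquad\|G(z)-G(z^0)\|^2\to2(1-\xi(\mu_*)).$$
3. *For every $\varepsilon>0$ there is an admissible schedule, depending only on $(L,\delta,\sigma,\varepsilon)$, such that with probability tending to one,*
$$J(\hat z)\le\min J+\varepsilon,\qquad|\langle\hat z,z^0\rangle-\mu_*|\le\varepsilon .$$

*Proof.* See Appendix E.

In these regimes, Theorem 1 shows that the replica-symmetric equation strictly overestimates the MAP error. It also shows that the latent MAP error is less than twice the error $1-\rho_*$ of MMSE message passing. Part 3 concerns the objective value and the error. It does not assert that $\hat z$ is close to $\hat z_{\rm map}$ as a vector.

**Theorem 5.** *If $1<\delta<\delta_L$, there is $c(L,\delta)>0$ such that $\lim J(\hat z)\ge c(L,\delta)$ for every $\sigma$ and every admissible schedule.*

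*Proof.* See Appendix F.

Since $\min J\le J(z^0)\to\sigma^2$, the threshold in (a) cannot be lowered for Algorithm 1.

## Conclusions

For wide Gaussian ReLU networks in the regimes of Theorem 4, MAP inference can be solved to any accuracy in objective value with a bounded number of passes. Its error is given by the equation $\Delta_{\rm map}(\mu)=\delta$. We have not established exact optimality at fixed expansion factors, or in the remaining range of depths and noise levels.

## Appendix A: Proof of Theorem 1

Write $r_1=\xi''/\xi'$, $r_2=\xi'''/\xi''$ and $r_3=\xi''''/\xi''$. The function $qr_1(q)$ is increasing on $(0,1)$, since it is the mean of $p-1$ under weights proportional to $p\xi_pq^{p-1}$.

We have $C_\mu(\mu^2)=\sigma^2+\sum_p\xi_p(1-\mu^p)^2\ge\sigma^2$. Hence $K_\mu$, $K_\mu'$ and $K_\mu''$ are positive on $[\mu^2,1)$. The function $(q-\mu^2)K_\mu'-K_\mu$ therefore increases strictly from a negative value to $+\infty$. Its zero is the unique minimizer $q=q(\mu)$. It is smooth in $\mu$ and is characterized by

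$$\frac1{q-\mu^2}=r_1(q)+\frac{\xi'(q)}{C_\mu(q)} .\tag{12}$$

Differentiating (5) in $\mu$ and using (12) gives

$$\frac\mu2(\log\Delta_{\rm map})'(\mu)=qr_1(q)-\mu r_1(\mu)+\frac{q\xi'(q)-\mu\xi'(\mu)}{C_\mu(q)} .$$

This has the sign of $q-\mu$. Thus $\mu$ is critical exactly when (12) holds with $q=\mu$. That condition is also the equation $(\log\Delta_{\rm mmse})'(\mu)=0$. At such a point both functions equal

$$\frac{\mu^2}{1-\mu(1-\mu)r_1(\mu)} .\tag{13}$$

Both functions tend to $0$ at $0$ and to $\infty$ at $1$. If either took the value $\delta$ twice, it would have an interior local maximum of value at least $\delta$. So (U) gives uniqueness, and each function is below $\delta$ exactly to the left of its solution.

Neither $\mu_*$ nor $\rho_*$ is critical. Hence $\Delta_{\rm map}(\rho_*)<\Delta(\rho_*,\rho_*)=\delta$, which gives $\rho_*<\mu_*$. The same argument applies to a solution of $\Delta(\mu,1)=\delta$, because $q(\mu)<1$.

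Finally, let $q=q(\mu_*)$ and $\rho=\mu_*^2/q$, so that $\rho\neq q$. Nonnegativity of the coefficients of $\xi$ gives

$$\xi'(\mu_*)^2\le\xi'(\rho)\xi'(q),\qquad 2\xi(\mu_*)<\xi(\rho)+\xi(q).$$

Hence $\Delta_{\rm mmse}(\rho)<\Delta(\mu_*,q)=\delta$, and $\rho<\rho_*$. ∎

## Appendix B: Large System Limit: Properties of the Network

**Lemma 1.** *There is a deterministic matrix function $\Gamma$ on pairs of unit vectors, with a dimension-free modulus of continuity, such that*

$$\sup_{u,v}\|D(u)^{\mathsf T}D(v)-\Gamma(u,v)\|\to0 .$$

*It satisfies $\Gamma(u,u)=I$. For $q=\langle u,v\rangle\in(-1,1)$ and $g\perp v$,*

$$\Gamma(u,v)v=\xi(q)u+\xi'(q)(v-qu),\qquad
\Gamma(u,v)g=\xi'(q)g+\xi''(q)\langle u,g\rangle(v-qu).\tag{14}$$

*Proof.* For one layer $W\in\mathbb R^{n\times n'}$, let $W_x=\mathrm{diag}(\mathbf 1_{Wx>0})W$ and $\Gamma_1(x,x')=\mathbb E\,W_x^{\mathsf T}W_{x'}$. We use [8, Thm. 3.2], which gives absolute constants $c,c'>0$ with the following property. If $n\ge cn'\epsilon^{-2}\log(1/\epsilon)$, then with probability at least $1-e^{-c'n'}$,

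$$\|W_x^{\mathsf T}W_{x'}-\Gamma_1(x,x')\|\le2\epsilon\qquad\text{for all nonzero }x,x' .$$

The function $\Gamma_1$ is bounded and compatible with isometric embeddings. By Cauchy–Schwarz it has a dimension-free modulus of continuity on $\|x\|,\|x'\|\ge\frac12$.

Let $B,B'$ be the matrices $D(u),D(v)$ for the first $\ell-1$ layers. The product after layer $\ell$ is $B^{\mathsf T}\Gamma_1(Bu,B'v)B'+o(1)$. The main term is unchanged when $[B,B']$ is replaced by the square root of its Gram matrix. The square root is uniformly continuous in operator norm, so the errors remain $o(1)$ through $L$ layers. Let $\Gamma$ be the result of the error-free recursion.

Now $\Gamma_1$ is the mixed derivative $\nabla_x\nabla_{x'}^{\mathsf T}$ of $\|x\|\|x'\|\kappa(\cos\angle(x,x'))$. By the chain rule and Euler's identity, $\Gamma$ is the mixed derivative of $\|u\|\|v\|\xi(\cos\angle(u,v))$. Differentiation gives (14). ∎

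In particular, $\langle G(u),G(v)\rangle=\xi(\langle u,v\rangle)+o(1)$ uniformly, and $G$ is 2-Lipschitz with probability tending to one.

**Lemma 2.** *Fix $\eta\in(0,\frac12)$. With probability tending to one, all unit vectors with $\|z-z'\|\le\eta$ satisfy*

$$|\sqrt{J(z)}-\sqrt{J(z')}|\le C\eta\sqrt{\log(1/\eta)},$$

*where $C$ depends only on $\delta$.*

*Proof.* The differences $G(z)-G(z')$ form a set of radius at most $2\eta$, with covering numbers at most $(C/\epsilon)^{2k}$. By Dudley's bound its Gaussian width is at most $C\eta\sqrt{k\log(1/\eta)}$. Apply Chevet's inequality and Gaussian concentration to $A$. ∎

## Appendix C: Proof of Theorem 2

We use Gaussian conditioning, as in [26]. Write $\approx$ when a difference tends to zero in probability. For linear maps this refers to the operator norm.

Regard $\tilde A=[A,w]$ as a Gaussian vector in the space of matrices with the Frobenius inner product. Put $X_0=(G(z^0),\sigma)$ and $X_t=(G(z_t),0)$. Let $D_t$ be $D(z_t)$ with a zero row appended. Each step observes $M^*\tilde A$ for a linear map $M$ determined by the past:

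- in forward step $t\ge0$, $Mv=vX_t^{\mathsf T}$ for $v\in\mathbb R^m$;
- in reverse step $t\ge1$, $Mg=p_t(D_tg)^{\mathsf T}$ for $g\in\mathbb R^k$.

Let $\Pi$ project onto the sum of the ranges of the maps used so far. Condition on the weights, on $z^0$, on all $\omega_t$ and on the past observations. Then $\tilde A$ is Gaussian with mean $\Pi\tilde A$ and covariance $(I-\Pi)/m$.

Define $K^f_{st}=\xi(Q_{st})+\sigma^2\mathbf 1_{s=t=0}$ and $K^r_{st}=P_{st}\xi'(Q_{st})$. Admissibility gives $Q\succ0$ and $P_{tt}>0$. Since $\xi_1,\xi_2>0$, the Schur product theorem shows that $K^f$ and $K^r$ are positive definite.

We prove by induction that (9) holds for the vectors produced so far, and that

$$\Pi\tilde A\approx\sum_sa_s^\sharp X_s^{\mathsf T}+\sum_sp_s(D_s\gamma_s^\sharp)^{\mathsf T},\qquad
a^\sharp=(K^f)^{-1}a,\quad\gamma^\sharp=(K^r)^{-1}\gamma .\tag{15}$$

Here the sums and the matrices are restricted to completed steps.

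**The innovation.** Consider a new map $M$ on $\mathbb R^d$, where $d=m$ or $k$. Let $M_s$ be the earlier maps of the same type. Let $e_s$ be their vectors ($a_s$ or $\gamma_s$), and let $K$ be their matrix ($K^f$ or $K^r$). Regress the new index on the earlier ones under the covariance $K$, obtaining coefficients $\theta_s$ and residual variance $\varsigma^2>0$.

Let $\Pi_d$ project onto the orthogonal complement of all vectors that have appeared on this side of the network. On the latent side these include $z^0$, all $\omega_s$ and the current $z_t$. Put

$$E=\varsigma^{-1}\Big(M-\sum_s\theta_sM_s\Big)\Pi_d .$$

By Lemma 1 and the induction hypothesis, $M_s^*M_{s'}\Pi_d\approx K_{ss'}\Pi_d$ for maps of the current type, including the new one. Also $M'^*M_s\Pi_d\approx0$ for every earlier map $M'$ of the other type. Therefore $E^*E\approx\Pi_d$, and $M'^*E\approx0$ for every earlier map $M'$.

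Restricted to these complements, the earlier maps have a joint Gram operator that is bounded below. Their joint range has bounded codimension in the range of $\Pi$. It follows that $\|\Pi E\|_F^2=o(k)$.

Let $\Pi^+$ be the updated projection. Put $\Xi=(\Pi^+-\Pi)\tilde A$ and $g=E^*\Xi$. The projection $\Pi^+-\Pi$ has rank at most $d$, and $\Pi^+E=E$. Conditionally on the past,

$$\mathbb E\|g\|^2=\frac{\|E\|_F^2-\|\Pi E\|_F^2}{m}=\frac dm+o(1),\qquad
\mathbb E\|\Xi-Eg\|^2\le\frac dm-\mathbb E\|g\|^2+o(1)=o(1).$$

The covariance of $g$ has norm $O(1/m)$, so $\|g\|^2\approx d/m$. Moreover, $g$ is orthogonal to all earlier vectors.

Set $e_t=\sum_s\theta_se_s+\varsigma g$. It has the inner products required by (9). By block inversion, appending it gives $e_t^\sharp=g/\varsigma$ and changes $e_s^\sharp$ by $-\theta_sg/\varsigma$. The right side of (15) thus changes by $Eg\approx\Xi$. So (15) persists, with $e_t$ as the new vector.

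**Identification.** The new observation equals $M^*\Pi^+\tilde A$. We evaluate it from (14) and (15), using

$$\langle a_s^\sharp,p_t\rangle\approx b_{ts},\qquad
\langle\gamma_s^\sharp,z_t\rangle\approx c_{ts}/\delta,\qquad
\langle\gamma_s^\sharp,z_s\rangle\approx0 .$$

A forward step gives $\tilde AX_t\approx e_t+\delta^{-1}\sum_sc_{ts}\xi'(Q_{ts})p_s$. Hence $a_t\approx e_t$. With $z_0=z^0$, a reverse step gives

$$\begin{aligned}
D_t^{\mathsf T}\tilde A^{\mathsf T}p_t\approx e_t&+\sum_{s=0}^tb_{ts}\big[\xi(Q_{ts})z_t+\xi'(Q_{ts})(z_s-Q_{ts}z_t)\big]\\
&+\frac1\delta\sum_{s=1}^{t-1}c_{ts}P_{ts}\xi''(Q_{ts})(z_s-Q_{ts}z_t).
\end{aligned}$$

Subtracting the corrections (4) gives $\gamma_t\approx e_t$. This closes the induction. An oracle term changes nothing, since $\gamma_s^\sharp$ is asymptotically orthogonal to $z^0$. Finally, (10) equals $y-AG(z_T)$ by the definition of $a_T$. ∎

## Appendix D: Proof of Theorem 3

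### A. A convex functional

Fix $\beta,d>0$. For a nondecreasing $f:[0,1]\to[0,d]$, define

$$\lambda(t)=d-\int_0^1\max\{f(v),t\}\,dv,\qquad
\mathcal L(f)=\int_0^d\frac{\beta\,dt}{1+\beta\lambda(t)} .$$

The functional $\mathcal L$ is Lipschitz in $L^1$.

Suppose $f=f_i$ on $[v_i,v_{i+1})$, where $0=v_0<v_1<\dots<v_{I+1}=1$. Put $\lambda_i=\lambda_i(d,f)=\lambda(f_i)$. These numbers are linear in $(d,f)$, and they satisfy $\lambda_I=d-f_I$ and $\lambda_{i-1}-\lambda_i=v_i(f_i-f_{i-1})$. For $x\in\mathbb R^{I+1}$, write

$$\operatorname{tr}x=x_I+\sum_{i=1}^I\frac{x_{i-1}-x_i}{v_i}.$$

The weight of $x_0$ is positive, all other weights are negative, and the weights sum to one. Functions of vectors are taken entrywise. If $f_0=\tilde f_0=0$, then

$$\operatorname{tr}\lambda=d,\qquad
\operatorname{tr}(\lambda\tilde\lambda)=d\tilde d-\int f\tilde f,\qquad
\mathcal L(f)=\operatorname{tr}\log(1+\beta\lambda).\tag{16}$$

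The middle identity follows by polarizing $\operatorname{tr}\lambda^2=2\int_0^d\lambda(t)\,dt=d^2-\int f^2$.

**Lemma 3.** *$\mathcal L$ is convex.*

*Proof.* By density, it suffices to consider a segment between step functions on a common partition with $f_0=0$. Put $u=1+\beta\lambda$. Along the segment $u$ is affine, $\operatorname{tr}\dot u=0$, and $\ddot{\mathcal L}=-\operatorname{tr}(\dot u/u)^2$.

The form $(x,x')\mapsto\operatorname{tr}(xx')$ has exactly one positive direction. Since $u_i$ is positive and nonincreasing in $i$, we have $\operatorname{tr}u^2>0$. The vector $\dot u/u$ is orthogonal to $u$ for this form. Hence $\operatorname{tr}(\dot u/u)^2\le0$. ∎

### B. Known facts about cascades

**(F1)** [23, Ch. 2], [25]. Let $(\nu_\alpha)_{\alpha\in\mathbb N^I}$ be the Ruelle cascade with parameters $v_1<\dots<v_I$. Let $\alpha\wedge\alpha'$ be the length of the common prefix. Suppose $X_\alpha$ is a fixed function of independent marks on the path from the root to $\alpha$, identically distributed within each level. Assume that the exponential moments below are finite. Then:

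- $\mathbb E\log\sum_\alpha\nu_\alpha e^{X_\alpha}$ is obtained by applying $v_i^{-1}\log\mathbb E\,e^{v_i(\cdot)}$ to the marks at levels $i=I,\dots,1$, and then averaging over the root mark.
- Given the root mark, the variance of this logarithm is bounded in terms of $(v_i)$ alone.
- Two samples from the tilted weights have $\alpha\wedge\alpha'=i$ with averaged probability $v_{i+1}-v_i$.

Take a centered Gaussian field with covariance $f_{\alpha\wedge\alpha'}$. Raise its variance to $d$ with an independent Gaussian variable, and let $\langle\cdot\rangle$ average over this variable and over $\nu$. The recursion in (F1) gives

$$\begin{aligned}
\mathbb E\log\langle e^{X}\rangle&=\frac12\Big(d-\int f\Big),\\
\mathbb E\log\langle e^{-\theta X^2/2}\rangle&=-\frac12\operatorname{tr}\log(1+\theta\lambda)-\frac{\theta f_0}{2(1+\theta\lambda_0)},
\end{aligned}\tag{17}$$

whenever all $1+\theta\lambda_i>0$. For $\theta=\beta$, the last expression is $-\mathcal L(f)/2$.

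**(F2)** [23, Secs. 2.4, 3.2], [24, Secs. 3, 4]. Consider a random Gibbs measure on a space with two positive semidefinite kernels $R,R'$ of unit diagonal. Add $k^{3/8}g_x$ to its Hamiltonian, where $g_x$ is the Gaussian perturbation of [24]. This field has bounded variance, and its covariance is a power series in $(R,R')$ with nonnegative coefficients. Its parameters $x$ are independent and uniform on $[1,2]$.

Suppose the log-partition function has variance $O(k)$, uniformly over parameters in $[0,3]$. Then the errors in the joint Ghirlanda–Guerra identities vanish on average over $x$. Any limiting array that satisfies these identities has three properties:

- $R_{12}\ge0$;
- $R_{12}$ and $R'_{12}$ are comonotone;
- the array is a weak limit of cascade arrays in which both kernels are nondecreasing functions of the level.

### C. Interpolation

Fix $|\mu|<1$. Condition on $z^0$ and on a sequence of weights for which the error in Lemma 1 vanishes. Write $z=\mu z^0+\sqrt{1-\mu^2}\,u$ with $u\in S^{k-2}$. Then

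$$mJ(z)=\sum_{j\le m}F_j(u)^2,$$

where the $F_j$ are i.i.d. centered Gaussian processes. Uniformly in $R=\langle u,u'\rangle$, their covariance is

$$c(R)+o(1),\qquad c(R)=C_\mu\big(\mu^2+(1-\mu^2)R\big).$$

The function $c$ is positive, increasing and convex on $[0,1]$. Take $d=c(1)$, and let $Z=\int e^{-\beta mJ/2}\,du$, where $du$ is the uniform probability measure.

Fix a nondecreasing step function $\phi^\circ$ with $\phi_0^\circ=0$ and $\phi_I^\circ<1$. Put $\ell_i=\lambda_i(1,\phi^\circ)>0$. We claim that

$$\limsup\frac1m\mathbb E\log Z\le-\frac12\mathcal L(c\circ\phi^\circ)+\frac1{2\delta}\operatorname{tr}\log\ell .\tag{18}$$

With $\lambda(t)$ formed from $c\circ\phi^\circ$, define

$$\tau(v)=c'(\phi^\circ(v))\int_0^{c(\phi^\circ(v))}\frac{\beta^2\,dt}{(1+\beta\lambda(t))^2},\qquad
\Theta=\tau_I-\int\tau\phi^\circ .$$

Thus $\tau$ is a nonnegative nondecreasing step function. The integral in its definition is the gradient of $\mathcal L$ at $c\circ\phi^\circ$. Lemma 3 and the convexity of $c$ give, for every nondecreasing $\phi:[0,1]\to[0,1]$,

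$$\mathcal L(c\circ\phi)\ge\mathcal L(c\circ\phi^\circ)+\int\tau\,(\phi-\phi^\circ).\tag{19}$$

Take the cascade associated with the partition of $\phi^\circ$. Let $Y^1_\alpha,\dots,Y^m_\alpha\in\mathbb R^{k-1}$ be independent centered Gaussian fields with i.i.d. coordinates of covariance $\tau_{\alpha\wedge\alpha'}$. Use the perturbation in (F2) with $R'=(\alpha\wedge\alpha')/I$, and set

$$Z_j=\sum_\alpha\nu_\alpha\int\exp\Big(-\frac\beta2\sum_{i\le j}F_i(u)^2+\sum_{i>j}\langle Y^i_\alpha,u\rangle+k^{3/8}g_x(u,\alpha)\Big)du .$$

The perturbation changes $\mathbb E\log Z_j$ by $O(k^{3/4})$.

*Concentration.* Given $\nu$, the Efron–Stein inequality bounds the variance of $\log Z_j$ by $O(k)$. Indeed, by Jensen's inequality, deleting one $F_i$ or $Y^i$ changes $\log Z_j$ by $O(1)$ in $L^2$. The perturbation contributes $O(k^{3/4})$, by Gaussian concentration.

All the fields can be built from marks on the tree, and $\nu$ is independent of the root mark. Hence $\operatorname{Var}\mathbb E[\log Z_j\mid\nu]$ is at most the expected variance given the root mark, which is $O(1)$ by (F1). The same bounds hold with any one term omitted. So (F2) applies, uniformly in $j$.

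*One replacement.* Let $\langle\cdot\rangle_j$ be the Gibbs average with the $j$th term omitted. Then

$$\mathbb E\log Z_j-\mathbb E\log Z_{j-1}
=\mathbb E\log\big\langle e^{-\beta F_j(u)^2/2}\big\rangle_j-\mathbb E\log\big\langle e^{\langle Y^j_\alpha,u\rangle}\big\rangle_j .\tag{20}$$

Both terms are bounded, and both are continuous in the law of the array of sampled covariances. To see the continuity, note that the moments of the two Gibbs averages are expectations of bounded continuous functions of that array. The logarithms are uniformly integrable by Jensen's inequality; for $e^X$ one first truncates. In particular, the $o(1)$ error in the covariance of $F_j$ does not affect limits.

Take $j=j_k$ and $x=x_k$ along which the errors in (F2) vanish and the overlap arrays converge. Let $\phi$ be the quantile function of the limiting $R_{12}$. By (F1), the law of $\alpha\wedge\alpha'$ is fixed. Comonotonicity then shows that $\tau_{\alpha\wedge\alpha'}R_{12}$ has quantile function $\tau\phi$. By (F2), (17) and (19), the limit of (20) is

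$$-\frac12\mathcal L(c\circ\phi)-\frac12\Big(\tau_I-\int\tau\phi\Big)\le-\frac12\mathcal L(c\circ\phi^\circ)-\frac\Theta2 .\tag{21}$$

Up to $o(1)$, the bound (21) holds for the $x$-average of (20), uniformly in $j$. Otherwise, along a subsequence it would fail by a fixed amount on a set of $x$ with probability bounded below. We could then choose $x_k$ in that set with vanishing errors in (F2), a contradiction.

*The initial term.* Put $N=k-4$. One coordinate of $u$ has density at most $\sqrt k\,(1-t^2)^{N/2}$. For any $B>0$ we have $\log(1-t^2)\le B(1-t^2)-1-\log B$. Hence

$$\log\int e^{\langle Y,u\rangle}du\le\frac{\|Y\|^2}{2BN}+\frac N2(B-1-\log B)+\log(2\sqrt k).$$

Put $B_i=B-\delta\lambda_i(\tau_I,\tau)$, and choose $B$ so that $B_0\ell_0=1$. Then $B\ge B_i\ge B_0>0$. Apply (17) to each coordinate of $\sum_iY^i_\alpha$, with $\theta=-m/(BN)$. This gives

$$\frac2k\mathbb E\log Z_0\le B-1-\operatorname{tr}\log B_\bullet+\delta\tau_0\ell_0+o(1).$$

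Apply (16) to $(\tau_I-\tau_0,\tau-\tau_0)$ and $(1,\phi^\circ)$ to obtain $\operatorname{tr}(B_\bullet\ell)=B-\delta\Theta+\delta\tau_0\ell_0$. The preceding bound therefore equals

$$\operatorname{tr}\big[B_\bullet\ell-1-\log(B_\bullet\ell)\big]+\operatorname{tr}\log\ell+\delta\Theta+o(1).$$

The vector in brackets is nonnegative and vanishes at $i=0$, so its trace is nonpositive. Adding the $m$ bounds (21) cancels $\Theta$ and proves (18).

### D. Zero temperature

Approximating from above, we may assume that the test function $\chi$ is piecewise linear, strictly decreasing and positive at $1$. Put

$$\tilde\chi(R)=\frac{\chi(\mu^2+(1-\mu^2)R)}{1-\mu^2},\qquad
\chi_\beta(R)=\min\{\tilde\chi(R),\beta(1-R)\}.$$

For large $\beta$, the function $-\chi_\beta'/\beta$ is the distribution function of a finitely supported law on $[0,1)$ with an atom at $0$. Let $\phi^\circ$ be its quantile function. Then

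$$\operatorname{tr}\log\ell=\log(1-\phi_I^\circ)+\beta\int_0^{\phi_I^\circ}\frac1{\tilde\chi}\le\beta\int_{\mu^2}^1\frac1\chi .$$

At $t=c(R)$, the denominator in $\mathcal L(c\circ\phi^\circ)$ is

$$1+c'(R)\chi_\beta(R)+\int_R^1c''\chi_\beta\le\hat\chi\big(\mu^2+(1-\mu^2)R\big),$$

and it is constant for $t\le c(0)$. So the right side of (18) is at most $-\beta\mathcal P_\mu(\chi)/2$.

Let $J_\mu$ be the minimum of $J$ at overlap $\mu$. Integrate over a ball of radius $\eta$ around its minimizer and use Lemma 2. With probability tending to one,

$$Z\ge(\eta/3)^k\exp\Big(-\frac{\beta m}2\big(\sqrt{J_\mu}+C\eta\sqrt{\log(1/\eta)}\big)^2\Big).$$

Since $\log Z$ has variance $O(k)$, we may let $k\to\infty$, then $\beta\to\infty$, then $\eta\to0$. This gives $J_\mu\ge\mathcal P_\mu(\chi)-o(1)$ in probability.

For $\mu=\pm1$ the same bound is immediate, because $J_\mu\to C_\mu(1)$. A finite grid in $\mathcal I$ and Lemma 2 complete the proof. ∎

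## Appendix E: Proof of Theorem 4

Throughout, $\delta>1$.

### A. The optimal test function

**Lemma 4.** *For $0<\mu<1$, the system (8) has a solution on $[q_0,1)$, with $U(1),V(1)\in(0,\infty)$. Let $\chi_\mu=\chi/U(1)$, extended as a constant to $[0,q_0]$. Then $\mathcal P_\mu(\chi_\mu)=\mathcal E(\mu)$. Moreover, $\chi_\mu$ is a test function if*

$$2r_3\ge3r_2^2\qquad\text{and}\qquad(1-\delta^{-1/2})\,r_2\ge3r_1\tag{22}$$

*hold on $[q_0,1)$.*

*Proof.* By (7), $U(q_0)>0$ and $\chi(q_0)=s$. For $U,V>0$, the left side of the last equation in (8) is strictly increasing in $\chi$, so it determines $\chi$ smoothly.

Put $\alpha=\xi'\chi/(U+\xi'\chi)$ and $t=\delta\alpha^2$. That equation gives $t<1$. Hence

$$0\ge(\log U)'=-\frac{r_1\alpha}{1-\alpha}\ge-\frac{r_1}{\sqrt\delta-1}.$$

Since $r_1$ is integrable, $U$ stays bounded away from zero and $V$ stays bounded. This proves existence. Also $\chi(1-)=0$, and $1/\chi=O(1+\sqrt{\xi''})$ is integrable.

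The system is invariant under $(U,\chi,V)\mapsto(\theta U,\theta\chi,V/\theta^2)$. From now on, normalize it so that $U(1)=1$. Then $\chi=\chi_\mu$, $\hat\chi=U+\xi'\chi$ and $V(1)=\mathcal E(\mu)$. With the subscript $0$ denoting values at $q_0$, we have

$$\frac{\chi_0}{\hat\chi_0}=s,\quad V_0=\frac{C_\mu(q_0)}{\hat\chi_0^2},\quad
q_0-\mu^2=\delta\chi_0^2V_0\xi'(q_0),\quad(V\xi')'=\frac1{\delta\chi^2}.\tag{23}$$

Integration by parts gives

$$\int_{\mu^2}^1\frac1{\delta\chi}
=\chi_0V_0\xi'(q_0)+\int_{q_0}^1\big(\chi\xi'\,dV-V\,dU\big)
=\hat\chi_0V_0+\int_{q_0}^1\hat\chi\,dV-V(1).$$

The other terms of (11) sum to $\hat\chi_0V_0+\int_{q_0}^1\hat\chi\,dV$. So $\mathcal P_\mu(\chi_\mu)=V(1)$.

It remains to prove concavity. Put $\zeta=-\chi'/\chi$, and note that $\hat\chi'=\xi'\chi'$. Differentiate the identity $\chi^{-2}=\delta(V\xi''+\xi'^2/\hat\chi^2)$ once and twice, and multiply by $\chi^2$:

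$$\zeta=(1-t)\frac{r_2}2+t\Big(\frac32r_1+\alpha\zeta\Big),\tag{24}$$

$$-2(1-t\alpha)\frac{\chi''}\chi=(1-t)r_3+t\big(4r_1r_2+3r_1^2+12\alpha\zeta r_1+6\alpha^2\zeta^2\big)-6\zeta^2 .\tag{25}$$

Equation (24) shows that $\zeta>0$. Bound $\zeta^2$ by applying Jensen's inequality to (24). The right side of (25) is then at least

$$(1-t)\Big(r_3-\frac32r_2^2\Big)+tr_1\Big(4r_2-\frac{21}2r_1-6\alpha\zeta\Big).$$

Under (22), we have $3r_1\le(1-\alpha)r_2$, and (24) gives $\zeta\le r_2/2$. The last bracket is therefore at least $(1+\alpha)r_2/2>0$. So $\chi$ is decreasing and concave on $[q_0,1]$, and its constant extension is a test function. ∎

### B. The MAP schedule

**Lemma 5.** *For $0<\mu<1$, admissible oracle schedules achieve limiting overlap and objective arbitrarily close to $\mu$ and $\mathcal E(\mu)$. If (U) holds and $\mu=\mu_*$, no oracle is needed.*

*Proof.* We read (9) as exact relations among abstract vectors.

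*Iterates inside the ball.* Suppose a schedule has $\Omega\succeq0$, $b_{tt}\neq0$ and $Q_{tt}<1$ for all $t\geq1$. Replace each step by $S$ copies. A copy of step $t$ uses the averages over copies in place of the earlier $h_s$ and $a_s$, and its own vector in place of $a_t$. Its noise is $\omega_t$ plus an independent Gaussian vector that raises its squared norm to one.

By induction, the SE entries between distinct copies tend to the original $Q_{st}$ and $P_{st}$ as $S\to\infty$. Indeed, they obey the same recursion, except that diagonal entries enter with weight $O(1/S)$. For large $S$ the new schedule is admissible. Its final overlap tends to $\mu_T$. Its objective tends to the squared norm of the original vector (10), plus $1-\xi(Q_{TT})$. It is therefore enough to construct schedules inside the ball with $Q_{TT}$ close to one.

*Phase 1.* Start from $z_1=0$ and take $p_t=y-a_t$. Let $z_{t+1}$ be the positive multiple of $h_t$ whose squared norm equals its overlap, and call this common value $\rho_{t+1}$. By (9),

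$$\frac{\rho_{t+1}}{1-\rho_{t+1}}=\frac{\delta\,\xi'(\rho_t)}{\sigma^2+1-\xi(\rho_t)} .$$

The right side is increasing in $\rho_t$, so $\rho_t\uparrow\rho_*$. If $\mu=\mu_*$, Theorem 1 shows that $\rho_t>\mu^2/q_0$ after finitely many steps. Multiply that iterate by $\mu/\rho_t$ and add independent noise, to obtain overlap $\mu$ and squared norm $q_0$. With an oracle, use $\mu z^0$ plus noise instead.

*Phase 2.* Iterate

$$p_t=(y-a_t)/\hat\chi_0,\qquad z_{t+1}=\delta\chi_0h_t+\big(\mu-\delta s\,\xi'(\mu)\big)z^0 .$$

By (7), the oracle term vanishes when $\mu=\mu_*$. The overlap remains $\mu$, and

$$Q_{t+1,t'+1}=\psi(Q_{tt'}),\qquad\psi(q)=\mu^2+\delta s^2K_\mu(q).$$

The function $\psi$ is increasing and strictly convex on $[\mu^2,q_0]$, and it is tangent to the identity at $q_0$. So $Q_{tt}=q_0$, and $\psi(q)>q$ on $[\mu^2,q_0)$.

In these two phases, $Q_{tt'}\ge\mu_t\mu_{t'}\ge0$ by induction. The coefficients $c_{ts}$ are nonnegative, and the inequality implies

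$$\langle y-a_t,y-a_{t'}\rangle\ge\sum_p\xi_p(1-\mu_t^p)(1-\mu_{t'}^p)\ge0 .$$

It follows that $Q_{t,t+1}\uparrow q_0$. As the length of Phase 2 grows, its last iterates therefore become identical, and so do the associated vectors $a,p,h$. The SE of any fixed number of further steps is continuous. We may thus compute it with these iterates identified, and we give them the index $(0)$. In particular, $z_{(0)}=\mu z^0+\delta\chi_0\gamma_{(0)}$.

*Phase 3.* Fix $\bar q\in(q_0,1)$ and a grid $q_j=q_0+j\epsilon$ with $q_M=\bar q$. Let $z_{(1)}$ be $z_{(0)}$ plus independent noise of squared norm $\epsilon$. For $j\ge1$, set

$$p_{(j)}=p_{(j-1)}-\frac{a_{(j)}-a_{(j-1)}}{\hat\chi(q_j)},\qquad
z_{(j+1)}=z_{(j)}+\delta\chi_j\big(h_{(j)}-h_{(j-1)}\big).$$

Here $V_j$ and $\chi_j>0$ are defined by

$$V_j=V_{j-1}+\frac{\xi(q_j)-\xi(q_{j-1})}{\hat\chi(q_j)^2},\qquad
\delta\chi_j^2\big[V_j\xi'(q_j)-V_{j-1}\xi'(q_{j-1})\big]=\epsilon .$$

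We claim that all overlaps with $z^0$ equal $\mu$, and that $\langle z_{(i)},z_{(j)}\rangle=q_{\min(i,j)}$. Suppose this holds up to index $j$. By (9), the increments of $a$ are orthogonal to each other, to $a_{(0)}$ and to $y$. Hence $\langle p_{(i)},p_{(j)}\rangle=V_i$ for $i\le j$, and the increments of $\gamma$ are orthogonal too. The signal terms cancel in $h_{(j)}-h_{(j-1)}$. So the next increment of $z$ is orthogonal to $z^0$ and to $z_{(0)},\dots,z_{(j)}$, and its squared norm is $\epsilon$. This proves the claim.

As $\epsilon\to0$, (8) and (23) give $V_j-V(q_j)\to0$ and $\chi_j-\chi(q_j)\to0$, uniformly in $j$.

Expand the final residual (10) in the orthogonal vectors $p_{(0)}$ and $p_{(i)}-p_{(i-1)}$. For $i<M$, the $i$th coefficient is

$$\hat\chi(q_i)-\chi_i\xi'(q_i)-\sum_{i<j<M}\chi_j\big[\xi'(q_j)-\xi'(q_{j-1})\big].$$

By (11), this tends uniformly to $1+\int_{\bar q}^1\xi''\chi$. The term $i=M$ has squared norm $O(\epsilon)$. The objective therefore tends to

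$$\Big(1+\int_{\bar q}^1\xi''\chi\Big)^2V(\bar q)+1-\xi(\bar q).$$

Letting $\bar q\uparrow1$ gives $V(1)=\mathcal E(\mu)$. ∎

### C. Comparison of overlaps

Assume (U), and suppose there is $\bar\mu\in(0,\mu_*]$ with two properties:

- **(N)** For every $\mu\in[\bar\mu,1)$, the inequalities (22) hold on $[q(\mu),1)$.
- **(F)** $\underline{\mathcal E}(\mu)>\mathcal E(\mu_*)$ for $0\le\mu<\bar\mu$.

For $\mu\in[\bar\mu,1)$, Lemma 4 gives $\underline{\mathcal E}(\mu)\ge\mathcal E(\mu)$. Lemma 5, Theorem 3 and lower semicontinuity give the reverse inequality. So the two functions agree there.

Now use $\chi_\mu$ at another overlap $\mu'$ with $\mu'^2\le q(\mu)$. Since $\chi_\mu$ is constant on $[0,q(\mu)]$,

$$\underline{\mathcal E}(\mu')\ge\mathcal P_{\mu'}(\chi_\mu)
=\mathcal E(\mu)+\frac2{\hat\chi_0}\int_\mu^{\mu'}\Big(\frac x{\delta s(\mu)}-\xi'(x)\Big)dx .\tag{26}$$

By (7) and Theorem 1, the integrand at $x=\mu$ has the sign of $\mu-\mu_*$. It is jointly continuous in $(x,\mu)$. Taking small steps away from $\mu_*$ shows that $\mathcal E$ is strictly decreasing on $[\bar\mu,\mu_*)$ and strictly increasing on $(\mu_*,1)$. By lower semicontinuity, $\mu_*$ is its unique minimizer on $[\bar\mu,1)$.

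Theorem 3, Lemma 2 and the limit $J(z^0)\to\sigma^2$ give $\limsup_{\mu\uparrow1}\mathcal E(\mu)\le\sigma^2$. So, without using (F),

$$\mathcal E(\mu_*)<\sigma^2=\underline{\mathcal E}(1).\tag{27}$$

For $\mu<0$, formula (11) gives $\mathcal P_\mu(\chi)>\mathcal P_{|\mu|}(\chi)$ for every test function, including $\chi_{\mu_*}$. Together with (F), this shows that $\underline{\mathcal E}(\mu)>\mathcal E(\mu_*)$ for all $\mu\ne\mu_*$ in $[-1,1]$.

By lower semicontinuity, the gap is uniform outside any neighborhood of $\mu_*$. Theorem 3 and Lemma 5 now give all three conclusions of Theorem 4. The error in $G$ follows from Lemma 1. It remains to verify (U), (N) and (F).

### D. Regimes (a) and (b)

Near zero, $\sqrt{1-\kappa(1-v^2)}$ extends to an analytic function $v-\frac{\sqrt2}{3\pi}v^2+\cdots$. Composing it $L$ times gives a convergent series in $\sqrt u$,

$$1-\xi(1-u)=u-\frac{2\sqrt2\,L}{3\pi}u^{3/2}+\cdots .$$

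Hence, at $q=1-u$ with $u\downarrow0$,

$$r_1=O(u^{-1/2}),\qquad r_2\sim\frac1{2u},\qquad r_3\sim\frac3{4u^2}.$$

Choose $\bar\mu<1$ so that (22) holds on $[\bar\mu^2,1)$ and (13) lies in $(0,\delta)$ on $[\bar\mu,1)$. In regime (b), make this choice once for $\delta=4$; it then works for all $\delta\ge4$. This gives (N).

On $(0,\bar\mu]$,

$$\Delta_{\rm map}\le\Delta_{\rm mmse}\le\delta_L+\frac{\sigma^2}{(1-\bar\mu)\,\xi'(0)}<\delta,$$

provided $\sigma_0$ is small or $C_L$ is large. Therefore (U) holds and $\mu_*>\bar\mu$.

In regime (a), take $\chi(q)=1+\theta(1-q)$, for which $\hat\chi=2+\theta(1-\xi)$. For $|\mu|\le\bar\mu$,

$$\mathcal P_\mu(\chi)\ge\frac1\theta\Big[\log\Big(1+\frac{\theta(1-\xi(\bar\mu^2))}2\Big)-\frac1\delta\log(1+\theta)\Big].\tag{28}$$

Since $\delta>1$, the right side is positive for large $\theta$. It does not depend on $\sigma$. For small $\sigma_0$, (27) gives (F).

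In regime (b), take $\chi$ equal to the constant $[\delta(\sigma^2+2)]^{-1/2}$. For $0\le\mu\le\bar\mu$,

$$\mathcal P_\mu(\chi)=\frac{C_\mu(1)}{1+\chi}-\frac{1-\mu^2}{\delta\chi}
\ge\sigma^2+2(1-\xi(\bar\mu))-2\sqrt{\frac{\sigma^2+2}\delta}.$$

This exceeds $\sigma^2$ when $C_L$ is large, and (27) again gives (F).

### E. Regime (c)

For $L=1$ and $q=\cos\theta\in(0,1)$,

$$r_1=\frac1{(\pi-\theta)\sin\theta},\qquad r_2=\frac q{\sin^2\theta},\qquad r_3=\frac{1+2q^2}{\sin^4\theta}.$$

Since $q(1-q)r_1\le2/\pi$, every critical value (13) is less than $3$. So (U) holds.

The first inequality in (22) always holds. Put $q_1=\cos\frac12$. On $[q_1,1)$,

$$\frac{r_2}{r_1}=(\pi-\theta)\cot\theta>4.8>\frac3{1-8^{-1/2}},$$

so the second inequality holds there too.

Set $\bar\mu=\min\{\mu_*,\sqrt{q_1}\}$. If $\mu\ge\sqrt{q_1}$, then $q(\mu)>\mu^2\ge q_1$. If instead $\mu\ge\mu_*$, use (12), (5) and the bound $\xi'(\mu)\ge\frac12+\frac\mu\pi\ge0.8\mu$. At $q=q(\mu)$ they give

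$$qr_1(q)\ge(q-\mu^2)r_1(q)=1-\frac{\mu^2\xi'(q)^2}{\xi'(\mu)^2\Delta_{\rm map}(\mu)}\ge1-\frac1{0.64\cdot8}>0.8 .$$

Since $q_1r_1(q_1)<0.7$, we again have $q(\mu)>q_1$. This proves (N).

At $q=\sqrt{q_1}$ we have $0.373<\tan\theta<0.374$. Hence $qr_1(q)=[(\pi-\theta)\tan\theta]^{-1}<1$ there. It follows that $\xi'(x)/x$ is strictly decreasing on $(0,\bar\mu]$. Since $\bar\mu\le\mu_*$, (7) gives

$$\frac{\xi'(x)}x>\frac{\xi'(\bar\mu)}{\bar\mu}\ge\frac1{\delta s(\bar\mu)}\qquad(0<x<\bar\mu).$$

Applying (26) at $\bar\mu$ yields $\underline{\mathcal E}(\mu')>\mathcal E(\bar\mu)\ge\mathcal E(\mu_*)$ for $0\le\mu'<\bar\mu$. This is (F). ∎

## Appendix F: Proof of Theorem 5

The argument is a linear-algebra analogue of the optimality of Bayesian message passing in [28]. Choose $\rho\in(0,1)$, independently of $\sigma$, such that

$$\rho(1-\xi(\rho))\ge\delta(1-\rho)\xi'(\rho).$$

Let $\boldsymbol\mu=(\mu_1,\dots,\mu_t)$, and restrict $Q$ to the same indices. We show by induction that $Q\succeq\boldsymbol\mu\boldsymbol\mu^{\mathsf T}/\rho$. This is clear for $t=1$, since $\mu_1=0$.

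Assume it at time $t$. For a power series $f$ with nonnegative coefficients, applied entrywise, the Schur product theorem and Cauchy–Schwarz give

$$f(Q)\succeq f(\boldsymbol\mu)f(\boldsymbol\mu)^{\mathsf T}/f(\rho).$$

Take $f=\xi$ in (3) and complete the square. This gives $P\succeq(\sigma^2+1-\xi(\rho))\,\mathbf b\mathbf b^{\mathsf T}$, where $\mathbf b=(b_{s0})_s$. Then take $f=\xi'$ to obtain

$$\frac1\delta\,P\circ\xi'(Q)\succeq\frac{1-\rho}\rho\,\mathbf v\mathbf v^{\mathsf T},\qquad v_s=b_{s0}\xi'(\mu_s),$$

where $\circ$ is the entrywise product. Substitution in (3) proves the claim at time $t+1$.

In particular, $\mu_T^2\le\rho$. Theorem 3 and (28), with $\bar\mu=\rho^{1/4}$, bound $\lim J(\hat z)$ below by a positive constant that depends only on $L$ and $\delta$. ∎
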